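# The Price of a Single Exemplar: Optimal Hierarchical Selection for a Planar Gaussian Cluster

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical Affinity Propagation (HI-AP) summarizes a dataset by recursively selecting exemplars among exemplars. Zhang et al. (2009) found that in dimension two its distortion regret doubles at each level. This paper determines how much of that loss can be avoided, for one standard Gaussian cluster in the plane.

Firstly, suppose that each node forwards one exemplar with an arbitrary annotation, and accesses the data through distances only. For large block size, and uniformly in the depth, the optimal loss per level is a constant $\rho$ given by a variational formula, with $(1+\sqrt5)/2\le\rho<1.74$. The loss is thus necessarily exponential in the depth, but the factor 2 is not optimal.

Secondly, suppose that coordinates are available and $K$ exemplars are forwarded. For fixed depth $h$ and growing block size, the optimal limit law of the regret is determined. Its mean is exactly $h$ for $K=1$, and grows like $(Kh)^{1/K}$ for fixed $K$.

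## Categories and Subject Descriptors

I.5.3 [Pattern Recognition]: Clustering—*Algorithms, Similarity measures*

## General Terms

Algorithms, Theory

## Keywords

Affinity Propagation, Divide-and-Conquer, Lower Bounds, Fisher Information

## 1. INTRODUCTION

In many applications, data items can be compared but not averaged, and a cluster has to be represented by one of its members. Affinity Propagation (AP) [3] finds such *exemplars* from pairwise distances, at quadratic cost. HI-AP [14] lowers the cost by splitting the data at random into blocks, extracting exemplars from each block, and repeating the operation on the exemplars.

Zhang et al. [14] analyze the precision of HI-AP on a single spherical cluster, and the analysis is refined in [4]. For large blocks, the depth $h$ is harmless in every dimension but two. In the plane, the squared error of the exemplar grows like $2^h$. These results concern one particular rule. They leave open whether a better rule, or richer messages, would remove the loss.

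This paper answers the question for a planar Gaussian cluster, with three contributions.

Firstly, a lower bound is proved for all schemes that work from distances and forward one exemplar per node, regardless of message length and computing power. For large blocks and every depth, the regret grows at least like $(\rho-\varepsilon)^h$, where $\rho$ is at least the golden ratio. For any fixed block size it grows like a power of the dataset size.

Secondly, a scheme of the same kind is shown to achieve $(\rho+\varepsilon)^h$ for large blocks, with one real number attached to each exemplar. Since $\rho<1.74$, its regret is exponentially smaller than that of HI-AP.

Thirdly, the optimal regret of schemes that see coordinates and forward $K$ exemplars is found exactly, at fixed depth and in the large-block limit. It is polynomial in $h$, but unbounded for every fixed $K$.

The exponential loss arises because an exemplar has two roles. It is a candidate for the final output, and it tells the next level where the center is. An annotation computed from distances can say how far the center is from the exemplar, but not in which direction. Hence either candidates are dense near the center and most of them are discarded, or they are sparse and about half of the information on the center is discarded. The constant $\rho$ is the best compromise.

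Section 2 presents the model and the main result, which is proved in Section 3. Section 4 treats schemes with coordinates and discusses related work. Section 5 concludes.

## 2. HIERARCHICAL EXEMPLAR SELECTION

This section defines the class of schemes and its optimal loss per level. Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^2$ with density $\phi$, and $U$ is uniform on the unit circle. The letter $C$ denotes absolute constants.

### 2.1 HI-AP and Metric Schemes

Let $e_1,\dots,e_N$ be independent items with law $\mathcal N(\theta,\mathrm{Id})$ in $\mathbb R^2$, with $\theta$ unknown. They are placed at the leaves of a complete $M$-ary tree of depth $h$, so $N=M^h$. Let $\bar e$ be their center of mass and $D(x)=\sum_k|e_k-x|^2$ the distortion. The *regret* of an exemplar $X$ is

$$\mathcal R=\tfrac12\big(D(X)-D(\bar e)\big)=\tfrac N2|X-\bar e|^2 .$$

In a *metric scheme*, each node sends its parent a message $(X,S)$, made of an exemplar $X$ and an annotation $S$ in any standard Borel space. A leaf sends its item and an empty annotation. An internal node receives $(X_i,S_i)_{i\le M}$ and applies a *metric rule*: it computes an index $i^*$ and an annotation $S$ as measurable functions of

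- the distances $|X_i-X_k|$,
- the annotations $S_i$, and
- private random coins.

It then sends $(X_{i^*},S)$. Rules may depend on the node, on $M$ and on $h$. The output is the exemplar of the root. The law of $\mathcal R$ does not depend on $\theta$, so $\theta=0$ is assumed except in Section 4.

On a single cluster, HI-AP as analyzed in [4, 14] is the metric scheme that minimizes $\sum_k|X_i-X_k|^2$ over $i$. For fixed $h$ and $M\to\infty$, its regret has order $2^h$ [14, Proposition 2.2]. Cluster sizes, distortions and even complete distance matrices are admissible annotations.

### 2.2 The Optimal Loss per Level

Define

$$J(t)=\tfrac12\,\mathbb E\,\big|\mathbb E[Z\mid Z+\sqrt{2t}\,U]\big|^2 ,$$

with $Z$ and $U$ independent. This is the Fisher information, per coordinate, that remains when a Gaussian observation is displaced by a known distance $\sqrt{2t}$ in an unknown direction. It has the following properties (proof in Appendix A).

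**PROPOSITION 2.1.** *The function $J$ is continuous, tends to $1/2$ at infinity, and satisfies*

$$\frac1{1+t}\le J(t)\le\frac{1+e^{-2t}}2 .$$

Let $\Pi_r$ be a Poisson process of rate $r>0$ on $[0,\infty)$. A *selection* from $\Pi_r$ is a possibly randomized choice $\tau$ of one of its points. Define

$$\lambda=\sup_{r,\tau}\ \min\Big\{\frac{\mathbb E e^{-\tau}}r,\ \mathbb EJ(\tau)\Big\},\qquad \rho=\frac1\lambda. \tag{1}$$

The two terms are the fractions of candidate density and of information that survive one level.

**PROPOSITION 2.2.** $\ (1+\sqrt5)/2\le\rho<1.74$.

PROOF. Any selection is at least the first point of $\Pi_r$, which is exponential with rate $r$. By Proposition 2.1,

$$\frac{\mathbb Ee^{-\tau}}r\le\frac1{1+r},\qquad \mathbb EJ(\tau)\le\frac{1+r}{2+r}. \tag{2}$$

The first bound decreases in $r$ and the second increases. They meet at $1+r=(1+\sqrt5)/2$, which gives the lower bound on $\rho$.

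For the upper bound take $r=2/3$. Select the first point if it is at most 2, and the $k$-th point otherwise. Then $\mathbb Ee^{-\tau}/r\ge\frac35(1-e^{-10/3})>0.578$. Moreover,

$$\begin{aligned}\lim_{k\to\infty}\mathbb EJ(\tau)&\ge\frac23\int_0^2\frac{e^{-2t/3}}{1+t}\,dt+\frac{e^{-4/3}}2\\&>\frac{0.6771+0.3465+0.1931+0.1132}3+0.1317=0.575 .\end{aligned}$$

Here the integrand is convex, so the midpoint rule on four intervals gives a lower bound. Hence $\rho<1/0.575<1.74$. $\square$

**PROPOSITION 2.3 (main result).** *In the setting of Section 2.1, for every $\varepsilon\in(0,0.01)$ there is $M_0$ such that the following hold for all $M\ge M_0$ and all $h\ge1$.*

*(a) Every metric scheme satisfies*

$$\mathbb P(\mathcal R\le x)\le\frac{Cx}{(\rho-\varepsilon)^h}\qquad\text{for all }x\ge1 .$$

*(b) Some metric scheme, whose annotations are single real numbers, satisfies*

$$\mathbb P\big(\mathcal R>10x(\rho+\varepsilon)^h\big)\le2e^{-x}+\varepsilon\qquad\text{for all }x>0 .$$

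*Furthermore:*

*(c) For every fixed $M\ge2$ there is $\gamma>0$ such that $\mathbb P(\mathcal R\le N^\gamma)\to0$ as $h\to\infty$, uniformly over metric schemes.*

The threshold $M_0$ does not depend on $h$. The result therefore covers both the fixed-depth regime of [14] and the regime of bounded block size, in which HI-AP takes linear time.

## 3. DISTORTION REGRET OF METRIC SCHEMES

This section proves Proposition 2.3. Three statistics are attached to a message, and their evolution over one level is reduced to problem (1).

### 3.1 Statistics of a Message

Call $(X,S)$ *regular* if $X=\sigma Z+Y$, where $\sigma>0$ is a constant, $Z$ is independent of $(Y,S)$, and the law of $Y$ given $S$ is rotation invariant.

A metric rule maps independent regular messages to a regular message. Indeed, let $G$ be the mean of the vectors $\sigma_iZ_i$ with weights $\sigma_i^{-2}$. It is Gaussian and independent of $(X_i-G,S_i)_i$, and these variables, with the coins, determine $(X-G,S)$. Rotation invariance is inherited. Since leaves are regular, all messages of a metric scheme are regular.

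For a regular message, let $p$ be the density of $X$ and $p_s$ its density given $S=s$. Both are smooth, positive and radial. Put

$$\ell=-\frac{\nabla p_S(X)}{p_S(X)},\qquad H=\frac{\nabla^2p_S(X)}{p_S(X)},$$

$$a=2\pi p(0),\qquad I=\tfrac12\mathbb E|\ell|^2,\qquad b=\mathbb E\|H\|_F^2 .$$

Thus $a$ measures the candidate density at the center, $I$ is the Fisher information, and $b$ controls smoothness. Functionals such as $b$ appear in [8].

The variables $\ell$ and $H$ are conditional expectations of centered polynomials in $Z$, so they are centered and have all moments. By symmetry $\mathbb E\ell\ell^T=I\,\mathrm{Id}$. A leaf has $(a,I,b)=(1,1,6)$. Dividing $X$ by $\sqrt w$ multiplies these statistics by $(w,w,w^2)$.

**PROPOSITION 3.1.** *(i) A regular message satisfies*

$$\mathbb E|\ell|^4\le3b,\qquad |p(x)^{1/4}-p(y)^{1/4}|\le Cb^{1/4}|x-y|^{1/2},\qquad p\le C\sqrt b .$$

*(ii) Let a metric rule produce $(X,S)$ from independent regular messages $(X_i,S_i)$, and put $W=\sum_i\ell_i$. Then*

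$$\ell=\mathbb E[W\mid X,S],\qquad b\le6\Big(\sum_iI_i\Big)^2+\sum_ib_i .$$

PROOF. (i) Integration by parts gives $\mathbb E[\ell\cdot f]=\mathbb E\operatorname{div}f$. Take $f=|\ell|^2\ell$ and use $\nabla\ell=\ell\ell^T-H$ to obtain

$$2\,\mathbb E|\ell|^4=\mathbb E\big\langle H,|\ell|^2\mathrm{Id}+2\ell\ell^T\big\rangle\le\sqrt{10\,b\,\mathbb E|\ell|^4}.$$

This proves the first bound. Since $-\nabla\log p(X)=\mathbb E[\ell\mid X]$, it also gives $\int|\nabla p^{1/4}|^4\le b$. The second bound then follows from Morrey's inequality in the plane, $|f(x)-f(y)|\le C\|\nabla f\|_4|x-y|^{1/2}$ [2]. Consequently $p\ge p(x)/16$ on a disc around $x$ of area at least $p(x)/(Cb)$. As $\int p=1$, the third bound follows.

(ii) Consider the likelihood ratio

$$L(u)=\prod_i\frac{p_{i,S_i}(X_i-u)}{p_{i,S_i}(X_i)} . \tag{3}$$

Translating every $X_i$ by $u$ translates $X$ and preserves $S$. Hence $\mathbb E[L(u)\mid X,S]=p_S(X-u)/p_S(X)$. This identity can be differentiated in $L^2$, because $L(u)$ is a conditional expectation of a Gaussian likelihood ratio. At $u=0$ it gives the formula for $\ell$, and shows that $H$ is a conditional expectation of

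$$\sum_iH_i+\sum_{i<k}(\ell_i\ell_k^T+\ell_k\ell_i^T).$$

These terms are orthogonal, with mean square norms $b_i$ and $12I_iI_k$. Jensen's inequality gives the bound on $b$. $\square$

### 3.2 One Level of the Hierarchy

When the block is large, every metric rule behaves like a selection from a Poisson process (proof in Appendix B).

**PROPOSITION 3.2.** *For each $m$ in a sequence tending to infinity, let $(X_i,S_i)_{i\le m}$ be independent regular messages with*

$$\max_ib_i=O(m^{-2}),\qquad\sum_iI_i\to1,\qquad\sum_ia_i\to r\in(0,\infty).$$

*Then there are numbers $t_i\ge0$, computable from the distances and annotations, with the following properties.*

*(i) For every $k$, the $k$ smallest $t_i$ converge jointly in law to the first $k$ points of $\Pi_r$.*

*(ii) For any sequence of metric rules, the output satisfies*

$$a=\mathbb Ee^{-t_{i^*}}+o(1),\qquad I\le\mathbb EJ(t_{i^*})+o(1).$$

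*If $S=t_{i^*}$, then $I=\mathbb EJ(t_{i^*})+o(1)$.*

*(iii) The law of $X$ is within $o(1)$ in total variation of that of $Z+\sqrt{2t_{i^*}}\,U$, where $Z$, $U$ and $t_{i^*}$ are independent.*

Two further descriptions of $\lambda$ are needed, one for each direction of the main result. For $\alpha\in[0,1]$ put

$$g_\alpha(t)=\alpha e^{-t}+(1-\alpha)J(t),\qquad\Psi(\alpha,r)=\mathbb E\sup_{t\in\Pi_r}g_\alpha(t).$$

**PROPOSITION 3.3.** *(i) There is $\alpha\in(0,1)$ such that $\Psi(\alpha,r)\le\lambda(\alpha r+1-\alpha)$ for all $r>0$.*

*(ii) For every $\kappa\in(4/7,\lambda)$ there are $r\in(1/3,1)$ and a selection $\tau$ from $\Pi_r$ with $\mathbb Ee^{-\tau}/r>\mathbb EJ(\tau)>\kappa$.*

PROOF. (i) The function $\Psi$ is continuous and convex in $\alpha$. It is continuous and concave in $r>0$, since

$$\Psi(\alpha,r)=\int_0^1\big(1-e^{-r\,\mathrm{Leb}\{g_\alpha>y\}}\big)\,dy .$$

Thus $F=\Psi/(\alpha r+1-\alpha)$ is continuous and quasi-convex in $\alpha$, which ranges over a compact interval, and continuous and quasi-concave in $r$. Under these conditions Sion's theorem [10] gives $\min_\alpha\sup_rF=\sup_r\min_\alpha F$.

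Fix $r$, and let $v$ be the supremum over $\tau$ in (1). Clearly $F(\alpha,r)\ge v$ for every $\alpha$. The pairs $(\mathbb Ee^{-\tau},\mathbb EJ(\tau))$ form a convex set disjoint from the quadrant $\{x>vr,\ y>v\}$. A separating line has a normal of the form $(\alpha,1-\alpha)$, and for this $\alpha$ one gets $F(\alpha,r)\le v$. Therefore

$$\lambda=\min_{\alpha\in[0,1]}\ \sup_{r>0}F(\alpha,r).$$

The minimizer is interior, because $\sup_rF(0,r)=\sup_rF(1,r)=1>\lambda$.

(ii) Choose $\kappa'\in(\kappa,\lambda)$, and $(r_0,\tau_0)$ for which both terms in (1) exceed $\kappa'$. Keep each point of $\Pi_{r_0}$ independently with probability $w$, obtaining $\Pi_r$ with $r=wr_0$. Select $\tau_0$ if it is kept, and the $k$-th kept point otherwise.

The first term in (1) still exceeds $\kappa'$. As $k\to\infty$, the second tends to $w\,\mathbb EJ(\tau_0)+(1-w)/2$. Suitable $w$ and $k$ therefore place it in $(\kappa,\kappa')$. The range of $r$ follows from (2) and $\kappa>4/7$. $\square$

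### 3.3 Lower Bound

PROOF OF PROPOSITION 2.3(a). Let $\kappa=1/(\rho-\varepsilon)\in(\lambda,1)$. Take $\alpha$ from Proposition 3.3(i), and set $\beta=1-\alpha$ and $\Lambda=48/\beta^2$. Call a regular message *$w$-bounded* if

$$\alpha a+\beta I\le w,\qquad b\le\Lambda w^2 .$$

*Claim. For all large $M$, any metric rule applied to $M$ independent $w$-bounded messages produces a $\kappa Mw$-bounded message.*

By scaling, take $w=1/M$. For $M\ge8$, Proposition 3.1(ii) gives

$$b\le6/\beta^2+\Lambda/M\le\Lambda/4\le\Lambda\kappa^2 .$$

It remains to exclude a sequence of examples with $M\to\infty$ and $\alpha a+\beta I>\kappa$.

Choose $\delta>0$ with $\lambda(1+\delta)<\kappa$. Add $M$ independent inputs of law $\mathcal N(0,(M/\delta)\mathrm{Id})$, which the rule ignores. Along a subsequence, the sums over all $2M$ inputs satisfy

$$\sum a_i\to A\ge\delta,\qquad\sum I_i\to V\ge\delta,\qquad\alpha A+\beta V\le1+\delta .$$

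After multiplying all exemplars by $\sqrt V$, Proposition 3.2 applies with $r=A/V$. Write $t_{(1)}\le t_{(2)}\le\cdots$ for the ordered values. For every $k$,

$$g_\alpha(t_{i^*})\le\max\Big\{g_\alpha(t_{(1)}),\dots,g_\alpha(t_{(k-1)}),\ \sup_{t\ge t_{(k)}}g_\alpha(t)\Big\}.$$

The right side is a bounded continuous function of $t_{(1)},\dots,t_{(k)}$. Let $M\to\infty$ and then $k\to\infty$. Since $g_\alpha$ has a limit at infinity, this gives $\limsup\mathbb Eg_\alpha(t_{i^*})\le\Psi(\alpha,r)$. In the original scale,

$$\limsup\,(\alpha a+\beta I)\le V\,\Psi(\alpha,A/V)\le\lambda(\alpha A+\beta V)<\kappa .$$

This contradiction proves the claim.

Leaves are 1-bounded, so the root is $N\kappa^h$-bounded. By Proposition 3.1(i), its exemplar has density at most $CN\kappa^h$.

The regret is a function of the differences between items and of the coins. It is thus independent of the event $\{N|\bar e|^2\le2\}$, which has probability $1-1/e$. On this event, and for $x\ge1$, the inequality $\mathcal R\le x$ implies $N|X|^2\le8x$. Hence $\mathbb P(\mathcal R\le x)\le Cx\kappa^h$. $\square$

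PROOF OF PROPOSITION 2.3(c). Fix $\varepsilon$, and choose $k$ with $M^k\ge M_0$. Any $k$ consecutive levels form a metric rule with $M^k$ inputs. Put $j=\lfloor h/k\rfloor$. By the claim, each of the $M^{h-kj}$ exemplars at height $kj$ has density at most $CM^{kj}\kappa^j$. The output is one of them, so its density is at most $CN\kappa^j$. As above, $\mathbb P(\mathcal R\le x)\le Cx\kappa^j$ for $x\ge1$. Any positive $\gamma<\log(1/\kappa)/(k\log M)$ works. $\square$

### 3.4 A Matching Scheme

PROOF OF PROPOSITION 2.3(b). Let $\kappa=1/(\rho+\varepsilon)\in(4/7,\lambda)$, and take $(r,\tau)$ from Proposition 3.3(ii). Call a regular message *good* if $a\ge rI$ and $b\le48I^2$. Leaves are good.

*Claim. For all large $M$ and every good message with information $I_0$, some metric rule with a real annotation turns $M$ independent copies into a good message with $I\ge\kappa MI_0$.*

Suppose there are counterexamples with $M\to\infty$, and scale them so that $I_0=1/M$. By Proposition 3.1(i), $r\le\sum a_i\le C$. Pass to a subsequence on which $\sum a_i\to r'\ge r$. Since $\Pi_r$ is a thinning of $\Pi_{r'}$, the variable $\tau$ is also a selection from $\Pi_{r'}$.

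By Proposition 3.2(i), the ordered values $t_{(k)}$ can be coupled with $(\Pi_{r'},\tau)$ so that, for each $k$, the difference between $t_{(k)}$ and the $k$-th point of $\Pi_{r'}$ tends to zero in probability. Let the node draw the rank of $\tau$ from its conditional law given $(t_{(k)})_k$. It forwards the exemplar of that rank, or any exemplar if the rank exceeds $M$. Its annotation is $S=t_{i^*}$.

This is a metric rule, and $t_{i^*}$ converges in law to $\tau$. Proposition 3.2(ii) gives $a\to\mathbb Ee^{-\tau}$ and $I\to\mathbb EJ(\tau)$. Hence $a>rI$ and $I>\kappa$ for large $M$. Also $b\le6+48/M\le48I^2$. This contradiction proves the claim.

Apply the claim at heights $1,\dots,h-1$, with the same rule at all nodes of a level. The root then receives $M$ independent copies of a good message, with total information $V\ge N\kappa^{h}$. Let it select the smallest $t_i$.

Along any sequence of good inputs with $M\to\infty$, Proposition 3.2 provides a subsequence on which $\sqrt V X$ converges in law to $Z+\sqrt{2\tau_1}\,U$, where $\tau_1$ is exponential with rate $r'\ge1/3$. This limit is Gaussian, with variance $1+1/r'\le4$ per coordinate. Its radial distribution function is continuous, so the convergence of that function is uniform. Thus, for all large $M$ and all good inputs,

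$$\mathbb P(V|X|^2>8x)\le e^{-x}+\varepsilon\qquad\text{for all }x>0 .$$

Combining this with $\mathcal R\le N|X|^2+N|\bar e|^2$ and $\mathbb P(N|\bar e|^2>2x)=e^{-x}$ completes the proof. $\square$

## 4. SELECTION WITH COORDINATES

This section determines the part of the loss that is caused by discarding items alone.

### 4.1 The Exact Optimal Regret

In a *scheme of width $K$*, each leaf retains its item, and each internal node retains between 1 and $K$ of the items retained by its children. The choice is any measurable function of the coordinates of all items below the node and of the coins used in its subtree. The root outputs one item.

The *centroid scheme* retains the $K$ candidates nearest to the center of mass of the subtree, and outputs the nearest one at the root. It only requires these centers to be passed upward, as in BIRCH [13]. Define

$$\mu_0=1,\qquad\mu_{j+1}=\mu_j\Big(1-\Big(\frac{\mu_j}{1+\mu_j}\Big)^K\Big). \tag{4}$$

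**PROPOSITION 4.1.** *Fix $h,K\ge1$ and $x>0$. Let $\theta\sim\mathcal N(0,\mathrm{Id})$, and let the items be independent $\mathcal N(\theta,\mathrm{Id})$ given $\theta$. Every sequence of schemes of width $K$ satisfies*

$$\limsup_{M\to\infty}\mathbb P(\mathcal R\le x)\le1-e^{-\mu_{h-1}x}.$$

*For the centroid scheme, $\mathbb P(\mathcal R\le x)$ converges to this value for every fixed $\theta$.*

PROOF. Consider a node $v$ with $n$ items below it, center of mass $\bar e_v$ and retained set $\mathcal E_v$. Put

$$t_v(e)=\tfrac n2|e-\bar e_v|^2,\qquad A_v=\mathbb E\sum_{e\in\mathcal E_v}e^{-t_v(e)} .$$

Leaves have $A_v=1$. Assume inductively that $\limsup_M\max_vA_v\le\mu_j$ at height $j$, and let $v$ have height $j+1$. Let $Q(x)$ count the candidates $e$ received by $v$ with $t_v(e)\le x$.

Condition on $\theta$, and rescale by $e\mapsto\sqrt n(e-\theta)$. The center $\bar e_v$ becomes $\sum_i\xi_i$, where child $i$ contributes $\xi_i\sim\mathcal N(0,\mathrm{Id}/M)$. The items below a child have intensity at most $1/(2\pi M)$, and two of them fall in a given bounded set with probability $O(M^{-2})$. Let $\nu_{i,\theta}$ be the mean measure of the rescaled set $\mathcal E_i$. For continuous $f\ge0$ with compact support, Hölder's inequality applied to the cross term gives

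$$\mathbb E_\theta\exp\Big(\mathrm i\,u\cdot\xi_i-\sum_{e\in\mathcal E_i}f(e)\Big)=1-\frac{|u|^2}{2M}-\int(1-e^{-f})\,d\nu_{i,\theta}+O(M^{-5/4}),$$

uniformly in $\theta$ and $i$.

The measures $\nu_\theta=\sum_i\nu_{i,\theta}$ have density at most $1/2\pi$, so any sequence of them has a vaguely convergent subsequence. Along it, multiplying the last display over $i$ shows that the center and the candidates converge to $Z$ and an independent Poisson process. Consequently, uniformly in $\theta$,

$$\mathbb E_\theta\min(Q(x),k)=\mathbb E_ZF_k\big(\nu_\theta(\Delta)\big)+o(1). \tag{5}$$

Here $\Delta$ is the disc with center $Z$ and radius $\sqrt{2x}$, and $F_k(y)=\mathbb E\min(\mathrm{Poisson}(y),k)$ is increasing and concave.

Next, averaging over $\theta$ and $Z$ gives

$$\mathbb E\,\nu_\theta(\Delta)=\frac xM\sum_iA_i+o(1). \tag{6}$$

For $j=0$ this holds because the density of $\nu_\theta$ tends to $1/2\pi$. For $j\ge1$, put $n'=n/M$ and condition on the items and coins below child $i$. Then $\sqrt{n'}(\theta+Z/\sqrt n-\bar e_i)$ is Gaussian. Its mean $-\sqrt{n'}\,\bar e_i/(n'+1)$ tends to zero in $L^1$, and its variance $n'/(n'+1)+1/M$ tends to one. An item $e$ is mapped into $\Delta$ exactly when this vector lies within $\sqrt{2x/M}$ of $\sqrt{n'}(e-\bar e_i)$. That event has conditional probability $(x/M)(e^{-t_i(e)}+\eta)$, where $\mathbb E\sup_e|\eta|\to0$. Summing over the at most $KM$ candidates proves (6).

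By (5), (6) and Jensen's inequality,

$$\limsup\mathbb E\min(Q(x),k)\le F_k(\mu_jx).$$

Since $A_v\le\int_0^\infty e^{-x}\,\mathbb E\min(Q(x),K)\,dx$, it follows that

$$\limsup A_v\le\int_0^\infty e^{-x}F_K(\mu_jx)\,dx=\sum_{k=1}^K\Big(\frac{\mu_j}{1+\mu_j}\Big)^k=\mu_{j+1}.$$

This completes the induction. At the root, $\mathbb P(\mathcal R\le x)\le\mathbb E\min(Q(x),1)$, which gives the stated bound.

For the centroid scheme, the offsets $e-\bar e_i$ of the retained items are independent of $\bar e_i$. Hence $\nu_\theta$ has density

$$y\mapsto\mathbb E\sum_{e\in\mathcal E_i}\phi\big(y/\sqrt M-\sqrt{n'}(e-\bar e_i)\big)=\frac{A_i}{2\pi}+O\big(K|y|/\sqrt M\big).$$

By induction $\nu_\theta(\Delta)\to\mu_jx$, so Jensen's inequality is asymptotically tight. The other inequalities are equalities because the nearest candidates are retained. $\square$

The optimal limit law is thus exponential, with mean $1/\mu_{h-1}$. Three consequences follow from (4).

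- For $K=1$, one has $1/\mu_{j+1}=1/\mu_j+1$, so the mean is exactly $h$.
- For fixed $K$, one has $\mu_j\to0$ and $\mu_{j+1}^{-K}-\mu_j^{-K}\to K$, so the mean is asymptotic to $(Kh)^{1/K}$.
- A width of order $\log h$ is necessary and sufficient for a bounded mean. Indeed $\mu_{h-1}\ge(1-2^{-K})^{h-1}$, while $\mu_{h-1}\ge\delta$ forces $(1-(\delta/2)^K)^{h-1}\ge\delta$.

### 4.2 Discussion

The exponential lower bound needs both of its restrictions. Proposition 4.1 shows that coordinates remove it. Three exemplars per node remove it too: they are almost surely affinely independent, so the center of mass can be sent as barycentric coordinates. The distance from an item to an affine combination of items is determined by pairwise distances. For $K\ge3$, the centroid scheme can therefore be run from distances alone.

The closest earlier results are the scaling laws of [4, 14], which identify dimension two as critical and compute the loss of the HI-AP rule. In one dimension, Rousseeuw and Bassett [9] similarly analyze a fixed recursive rule, the remedian. Guha et al. [5] give worst-case approximation guarantees for Divide-and-Conquer clustering that deteriorate exponentially with the depth. Those analyses concern specific hierarchical algorithms, whereas Propositions 2.3 and 4.1 optimize over all rules in their classes.

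Kanoria and Montanari [6] show that information is lost when decisions are aggregated on regular trees with finite message alphabets. Here the annotations are unlimited, and the obstruction comes from rotational symmetry combined with the need to forward an actual item.

The proofs use Pitman's conditional description of equivariant estimators [7] and Le Cam's local asymptotic normality [11, 12]. The additional ingredients are the joint recursion for $a$ and $I$, the control through $b$ that makes it uniform in depth, and the upper bound on $J$.

## 5. DISCUSSION AND PERSPECTIVES

For a planar Gaussian cluster and large blocks, the $2^h$ regret of HI-AP can be reduced to about $\rho^h$, and no further, as long as each node forwards one exemplar and works from distances. With coordinates, the optimal limiting regret has mean $h$.

The study has some limitations. Like the analysis in [14], it concerns a single cluster and an additive regret that is small compared with the total distortion. The scheme of Section 3.4 uses the known data law up to translation, and no bound is claimed on its running time or on $M_0$. The constant $\rho$ is characterized exactly, but it is only located between $1.618$ and $1.74$. The exact regret of distance-based schemes with two exemplars per node is left open.

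## APPENDIX

### A. PROOF OF PROPOSITION 2.1

Let $Y=Z+\sqrt{2t}\,U$. Gaussian integration by parts gives $\mathbb E[\mathbb E[Z\mid Y]\cdot f(Y)]=\mathbb E\operatorname{div}f(Y)$ for every polynomial vector field $f$. By Cauchy–Schwarz,

$$2J(t)\ge\frac{(\mathbb E\operatorname{div}f(Y))^2}{\mathbb E|f(Y)|^2}.$$

The first three moments of $|Y|^2/2$ are $1+t$, $\ 2+4t+t^2$ and $6+18t+9t^2+t^3$. The fields $f(y)=y$ and $f(y)=(|y|^2/2-t)y$ therefore give

$$J(t)\ge\frac1{1+t},\qquad J(t)\ge\frac{(t+2)^2}{2(t^2+7t+3)} .$$

The second bound, together with the upper bound proved next, yields $J(t)\to1/2$.

Let $B_0$ and $B_1$ be the modified Bessel functions of orders 0 and 1, evaluated at $2\sqrt z$, where $z=t|y|^2/2$. Averaging over $U$ shows that $Y$ has density $e^{-t}B_0\,\phi(y)$ and that $|\mathbb E[U\mid Y=y]|=B_1/B_0$ (see also [1]). Since $Z-\mathbb E[Z\mid Y]=-\sqrt{2t}\,(U-\mathbb E[U\mid Y])$,

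$$1-J(t)=te^{-t}\int\frac{B_0^2-B_1^2}{B_0}\,\phi(y)\,dy . \tag{7}$$

In particular $J$ is continuous. The upper bound rests on the inequality

$$B_0^2-B_1^2\ \ge\ B_0\sum_{k\text{ even}}\frac{z^k}{k!(k+1)!}, \tag{8}$$

which holds coefficient by coefficient, as follows.

Recall that $B_0=\sum_kz^k/k!^2$ and $B_1=\sqrt z\sum_kz^k/(k!(k+1)!)$. Multiply the coefficient of $z^n$ on each side of (8) by $n!(n+1)!$. By Vandermonde's identity, the left side gives

$$(n+1)\Big[\binom{2n}n-\binom{2n}{n-1}\Big]=\binom{2n}n .$$

With $\mathrm{Cat}_n$ the Catalan number, the right side gives

$$\begin{aligned}\sum_{k\text{ even}}\binom nk\binom{n+1}{n-k}&=\frac12\binom{2n+1}n+\frac12[x^n]\,(1-x^2)^n(1+x)\\&\le\binom{2n}n-\frac12\mathrm{Cat}_n+\frac12\binom n{\lfloor n/2\rfloor}.\end{aligned}$$

For $n\ge1$ one has $\mathrm{Cat}_n\ge2^{n-1}\ge\binom n{\lfloor n/2\rfloor}$, and for $n=0$ both sides equal 1. This proves (8).

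Finally $\int z^k\phi(y)\,dy=k!\,t^k$. Substituting (8) into (7) gives $1-J(t)\ge e^{-t}\sinh t=(1-e^{-2t})/2$. $\square$

### B. PROOF OF PROPOSITION 3.2

Let $p_i$ be the marginal density of $X_i$. By Proposition 3.1(i), uniformly in $i$,

$$\mathbb E|\ell_i|^4=O(m^{-2}),\qquad p_i=O(m^{-1}),\qquad p_i(x)-p_i(0)=O(m^{-5/4}|x|^{1/2}). \tag{9}$$

**Step 1: the score and the candidates.** Let $W=\sum_i\ell_i$. Fix $u\in\mathbb R^2$ and a continuous $f\ge0$ with compact support. By Hölder's inequality and (9), $\mathbb E[|\ell_i|;\,X_i\in\operatorname{supp}f]=O(m^{-5/4})$. Hence

$$\mathbb Ee^{\mathrm iu\cdot\ell_i-f(X_i)}=1-\frac{I_i|u|^2}2-\frac{a_i}{2\pi}\int(1-e^{-f})+O(m^{-5/4}).$$

Multiplying over $i$ shows that $W$ and the point process $\{X_i\}$ converge jointly to a standard Gaussian vector and an independent planar Poisson process of intensity $r/2\pi$.

**Step 2: the likelihood.** Fix $u$, and write the $i$-th factor of $L(u)$ in (3) as $(1+\zeta_i)^2$, with $\zeta_i=u\cdot\ell_i/2+\eta_i>-1$. For each conditional density, $\nabla^2\sqrt{p_s}=\sqrt{p_s}\,(H/2-\ell\ell^T/4)$. Taylor's formula in $L^2$ therefore gives $\mathbb E\eta_i^2\le C|u|^4b_i=O(m^{-2})$.

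With (9), this implies that $\max_i|\zeta_i|\to0$ in probability and that $\sum\zeta_i^2\to|u|^2/4$ in $L^1$. Each factor has mean one, so $2\mathbb E\zeta_i=-\mathbb E\zeta_i^2$. Also $\sum(\eta_i-\mathbb E\eta_i)\to0$ in $L^2$. Thus

$$\log L(u)=2\sum\zeta_i-\sum\zeta_i^2+o_P(1)=u\cdot W-|u|^2/2+o_P(1).$$

The variables $L(u)$ are nonnegative, have mean one, and converge in law to a variable of mean one. They are therefore uniformly integrable. For each $k$ it follows that

$$\mathbb E\big[\,|L(u)-e^{u\cdot W-|u|^2/2}|\,;\ |W|\le k\big]\to0 ,$$

and this expectation is at most $1+e^{k^2/2}$. By dominated convergence and the tightness of $W$, for every bounded Borel set $\Omega$,

$$\int_\Omega|L(u)-e^{u\cdot W-|u|^2/2}|\,du\to0\quad\text{in probability}. \tag{10}$$

**Step 3: a preliminary center.** Let $\tilde c$ minimize $u\mapsto\sum_i|X_i-u|$. The minimizer is almost surely unique for $m\ge3$, and it is translation equivariant.

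By (9) and $r>0$, there is $\delta\in(0,1)$ such that $\sum_ip_i(x)\ge r/4\pi$ for $|x|\le\delta\sqrt m$ and large $m$. Hence, with probability tending to one, a fixed positive fraction of the $X_i$ have norm at most $\sqrt m$.

The directions $U_i=X_i/|X_i|$ are independent and uniform, and they are independent of the norms. For any vector $w\ne0$ one has $|w|-w\cdot U_i\ge(w\wedge U_i)^2/(2|w|)$. Taking $w=X_i-u$ gives, for $|u|\le\sqrt m$,

$$\frac1{\sqrt m}\sum_i\big(|X_i-u|-|X_i|\big)\ge-\frac{u\cdot\sum_iU_i}{\sqrt m}+\frac1{4m}\sum_{|X_i|\le\sqrt m}(u\wedge U_i)^2 .$$

The linear coefficient is tight. With probability tending to one, the quadratic form exceeds a fixed positive multiple of $|u|^2$. By convexity, $\tilde c$ is tight.

**Step 4: an efficient center.** Put $q=L/\int L$. The integral is finite because the conditional densities are bounded. Let $T$ consist of the differences $X_i-X_1$, the annotations $S_i$ and the coins of the rule.

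Let $c'$ be any translation-equivariant statistic, so that $c'-X_1$ is a function of $T$. A change of variables gives Pitman's identity:

$$\text{given }T,\ \ c'\text{ has density }z\mapsto q(c'-z). \tag{11}$$

This function of $z$ depends on $T$ only.

Applied to $\tilde c$, identity (11) gives $\mathbb E\int_{|u-\tilde c|>k}q(u)\,du=\mathbb P(|\tilde c|>k)$. By Step 3, the mass of $q$ outside a large fixed disc is therefore small in probability, uniformly for large $m$. Together with (10), this yields

$$\|q-\phi(\cdot-W)\|_1\to0\quad\text{in probability}. \tag{12}$$

Let $c$ be the unique minimizer of the strictly convex function $z\mapsto\int(|u-z|-|u|)\,q(u)\,du$, and define

$$t_i=|X_i-c|^2/2 .$$

The densities $p_{i,s}$ are radial, so $q$ and $c$ are equivariant under all isometries of the plane. A distance matrix determines a configuration up to isometry. Hence the $t_i$ are functions of the distances and annotations.

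Up to an additive constant, the function minimized by $c$ equals $\int(|u-z|-|u-W|)\,q(u)\,du$, whose integrand is bounded by $|z-W|$. By (12), it is uniformly close on $\{|z-W|\le1\}$ to its Gaussian counterpart, which has its unique minimum at $W$. Convexity gives $c-W\to0$ in probability.

By Step 1 and the stationarity of the Poisson process, $\{X_i-c\}$ converges to a Poisson process of intensity $r/2\pi$. The disc $\{|x|^2/2\le t\}$ has area $2\pi t$, and (i) follows.

**Step 5: the output.** By (11), (12) and $c-W\to0$, the law of $c$ given $T$ tends to the standard Gaussian law in total variation, in probability. On an enlarged space there is thus a standard Gaussian $Z$, independent of $T$, with $\mathbb P(Z\ne c)\to0$.

The pair $(X-c,S)$ is a function of $T$. Rotating all inputs preserves their joint law and leaves $(t_{i^*},S)$ unchanged. So the direction of $X-c$ is uniform given $(t_{i^*},S)$. Put $X^*=Z+(X-c)$. Then $\mathbb P(X\ne X^*)\to0$, which proves (iii).

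The density of $X^*$ is Lipschitz with an absolute constant, and it equals $\mathbb Ee^{-t_{i^*}}/2\pi$ at the origin. By Proposition 3.1 the output has $b=O(1)$, so the densities of $X$ are uniformly Hölder. The two densities are $o(1)$ apart in $L^1$, hence also at the origin. This gives $a=\mathbb Ee^{-t_{i^*}}+o(1)$.

For the information, Proposition 3.1(ii) gives $2I=\mathbb E|\mathbb E[W\mid X,S]|^2$. For any random vector $\xi$ and any observation $O$, truncating $\mathbb E[\xi\mid O]$ shows that

$$0\le\mathbb E\big|\mathbb E[\xi\mid O]\big|^2-\sup_{|f|\le k}\mathbb E\big[2f(O)\cdot\xi-|f(O)|^2\big]\le\frac{\mathbb E|\xi|^4}{k^2}.$$

Apply this to $(\xi,O)=(W,(X,S))$ and to $(\xi,O)=(Z,(X^*,S))$. The fourth moments are bounded by (9). Moreover $W-Z\to0$ in $L^1$ and $\mathbb P(X\ne X^*)\to0$, so for fixed $k$ the two suprema differ by $o(1)$. Letting $k\to\infty$ gives

$$\begin{aligned}2I&=\mathbb E\big|\mathbb E[Z\mid X^*,S]\big|^2+o(1)\\&\le\mathbb E\big|\mathbb E[Z\mid X^*,S,t_{i^*}]\big|^2+o(1)=2\,\mathbb EJ(t_{i^*})+o(1).\end{aligned}$$

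The inequality is an equality when $S=t_{i^*}$. This proves (ii). $\square$
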